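# Learning Near Optimal Policies with Linear State Values and No Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exploration in episodic reinforcement learning when the optimal state-value function is linear in $d$ known features and an optimal policy belongs to an arbitrary finite class $\Pi$. We assume no Bellman completeness, low rank, coverage, action gap or simulator. For every fixed number of actions $A$, we give an algorithm whose regret over $K$ episodes of length $H$ is $\widetilde O(\mathrm{poly}(d,H)\sqrt{K\log|\Pi|})$, with stochastic transitions and adversarial initial states. With two actions and misspecification $\zeta$, the bound is
$$\widetilde O\Big(H^2d^3\big(\sqrt{K(d+\log|\Pi|)}+\zeta K\big)\Big).$$
Earlier algorithms for linear state values need either linear action values as well or a simulator. A lower bound shows that the degree of the polynomial must grow at least linearly with $A$. Low inherent Bellman error for state values, with a policy class containing the greedy rules, restores polynomial dependence on $A$. As a corollary of the main result, linearity of $Q^\star$ alone gives $\sqrt K$ regret for fixed $A$ under deterministic transitions and random rewards. The results are statistical: the algorithms are not computationally efficient.

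## 1. Introduction

A basic question in reinforcement learning is what a representation must express for exploration to be sample efficient. The least one could ask is *realizability*: the representation expresses the optimal solution. Most guarantees require much more, because they also constrain the Bellman backups of wrong hypotheses.

**Closedness assumptions.** Zanette et al. (2020) proved $\sqrt K$ regret for linear action-value functions with low inherent Bellman error, meaning that the class is nearly closed under the Bellman operator. They left open when value-based learning is sample efficient in general. Their exactly closed setting now has efficient algorithms (Golowich & Moitra, 2024; Fan, 2026). Other positive results assume that every policy has linear action values (Weisz et al., 2023), or that the Bellman errors of all hypotheses have small rank or eluder dimension (Jiang et al., 2017; Jin et al., 2021; Du et al., 2021).

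**Realizability.** Linearity of $Q^\star$ is insufficient when there are many actions (Weisz et al., 2021a). So is linearity of $V^\star$ (Weisz et al., 2022). Online learning is possible when both are linear (Du et al., 2021).

When only $V^\star$ is linear, the closest result is TensorPlan (Weisz et al., 2021b), which uses $\mathrm{poly}((dH/\epsilon)^A)$ simulator calls. It resets the simulator to each visited state to estimate the outcome of *every* action there. Amortila et al. (2022) remove the exponential dependence on $A$ using expert queries, and also use resets. An online learner may never see the same state twice, so it cannot make these measurements.

**Exploration under realizability.** We show that a policy class containing an optimal policy can replace the simulator. The class may be nonlinear, and only its logarithmic size matters. For each fixed $A$, our algorithm FLORA (Forecasts of Linear Optimistic Residuals for Actions) has polynomial $\sqrt K$ regret and loses only linearly in the misspecification. Its dependence on the accuracy is therefore $\epsilon^{-2}$, whereas the exponent for TensorPlan grows with $A$. To our knowledge, no polynomial online guarantee was known under these assumptions, even for two actions.

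**The role of the inherent Bellman error.** The inherent Bellman error of fitted value iteration was defined for state values (Munos & Szepesvári, 2008). Zanette et al. remark in a footnote that either state values or action values can be used. Online the two differ, because state features do not say which action to take.

Our results identify what closedness buys for state values. It is unnecessary for any fixed $A$. Without it, $d^{\Omega(A)}$ episodes can be required. With it, and with the greedy rules in the policy class, the dependence on $A$ is linear.

**Core ideas.** We retain the global optimism of Zanette et al. and the product of residuals over actions from TensorPlan. There are two new steps.

1. *Handling the missing simulator.* We apply the product argument to forecasts of the actions' outcomes. The forecasts need not be accurate at any state. They only have to pass a finite family of statistical tests, which is possible in every MDP.
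2. *Handling the rate.* A product of $A$ small residuals is a very weak signal. We play each action with probability inversely proportional to its forecast residual. Optimism then bounds the other factors of the product by the same quantity that bounds the regret, which gives the $\sqrt K$ rate.

The first step uses defensive forecasting (Vovk et al., 2005), in the spirit of multicalibration and outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021). The action rule adapts inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020).

## 2. Notation

The MDP has a measurable state space $\mathcal S$, actions $[A]$ with $A\ge2$, and horizon $H$. At step $t$, the pair $(s,a)$ produces a random reward $R_t$ and a next state. We write $V_t^\pi,Q_t^\pi$ for the values of a policy and $V_t^\star,Q_t^\star$ for the optimal values. The Bellman operator on state values is
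$$(\mathcal T_tV)(s)=\max_a\mathbb E[R_t+V(s_{t+1})\mid s_t=s,\ a_t=a].$$

In episode $k$, the initial state $s_{1k}$ may depend arbitrarily on the past. The learner then plays a policy $\pi_k$ and observes one trajectory $(s_{tk},a_{tk},R_{tk})_{t\le H}$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K(V_1^\star-V_1^{\pi_k})(s_{1k}).$$

## 3. Linear State-Value Frameworks

For each $t$, the learner knows a feature map $\psi_t:\mathcal S\to\mathbb R^d$, a compact parameter set $\mathcal B_t$, and a finite set $\Pi_t$ of measurable decision rules $\mathcal S\to[A]$. We write $V_t(\theta)=\psi_t(\cdot)^\top\theta$ and $|\Pi|=\max_t|\Pi_t|$. We set $\psi_{H+1}=0$ and $\mathcal B_{H+1}=\{0\}$.

Some information about actions is necessary. Let $H=1$ and $A=2$, and let a uniformly random action pay one at each state while the other pays zero. Then $V_1^\star\equiv1$, but every new state costs $1/2$ in expected regret.

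**Definition 1 (Realizability Error).** The representation has realizability error at most $\zeta$ if, for each $t$, there are $\theta_t^\star\in\mathcal B_t$ and $\pi_t^\circ\in\Pi_t$ such that, for all $s$,
$$|\psi_t(s)^\top\theta_t^\star-V_t^\star(s)|\le\zeta,\qquad V_t^\star(s)-Q_t^\star(s,\pi_t^\circ(s))\le\zeta .$$

This condition concerns one value function and one policy. Enlarging either class preserves it.

**Definition 2 (State-Value Inherent Bellman Error).**
$$\mathcal I=\max_t\ \sup_{\theta'\in\mathcal B_{t+1}}\ \min_{\theta\in\mathcal B_t}\ \|V_t(\theta)-\mathcal T_tV_{t+1}(\theta')\|_\infty .$$

**Proposition 1 (Closedness Implies Realizability).** If each $\Pi_t$ contains an optimal decision rule, the realizability error is at most $H\mathcal I$.

Neither condition implies low Bellman rank for the policy and value pairs of Jiang et al. (2017).

**Proposition 2 (Bellman Rank Can Be Exponential).** There is an instance with $A=2$, $d=1$, $\zeta=\mathcal I=0$ and $\log_2|\Pi|\le H$ whose Bellman rank is at least $2^{H-1}$.

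## 4. Algorithm

The algorithm takes $K$, a failure probability $\delta$, the error $\zeta$, and a bound $\mathcal R\ge1$ on the parameter norms. Let $\Theta_t\subseteq\mathcal B_t$ be a Euclidean $1/K$-net of size at most $(1+2\mathcal RK)^d$, and let $\Theta=\prod_t\Theta_t$. Set
$$L=\ln\frac{15H(1+2\mathcal RK)^{2d}|\Pi|}{\delta},\qquad \xi=\zeta+\frac1K,$$
$$\beta=1314L+72K\xi^2,\qquad \eta=\frac1{12}\min\{1,\sqrt{L/K}\}.$$

We encode a transition and a parameter as vectors in $\mathbb R^{2d+1}$:
$$Z_{tk}=\big(-R_{tk},\ \psi_t(s_{tk}),\ -\psi_{t+1}(s_{t+1,k})\big),\qquad v_t(\theta)=(1,\theta_t,\theta_{t+1}).$$
Their inner product is the *residual* of $\theta$ on that transition. Residuals telescope:
$$\sum_{t=1}^H\langle Z_{tk},v_t(\theta)\rangle=\psi_1(s_{1k})^\top\theta_1-\sum_{t=1}^HR_{tk}.\tag{1}$$

Let $\mathcal W_t=\{v_t(\theta):\theta\in\Theta\}$. Under the scaling of Assumption 1 below, $Z_{tk}$ lies in the compact convex set
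$$\mathcal Z_t=\{z:\ \|z\|_2\le\sqrt3,\ \ |\langle z,v\rangle|\le3\text{ for all }v\in\mathcal W_t\}.$$

**Forecasts.** Let $\bar\theta_k$ be the parameter used in episode $k$. Each step $t$ has its own family of tests. Given a state $s$ and an action $a$, they are the following convex differentiable functions of $z$:
$$f^0(z)=-\eta\langle z,v_t(\bar\theta_k)\rangle,\qquad f^v(z)=\eta\langle z,v\rangle,\qquad f^{v,\pi}(z)=\frac{c_{\pi,s,a}(\langle z,v\rangle)^2}{288}.$$
Here $v$ ranges over $\mathcal W_t$, $\pi$ ranges over $\Pi_t$, and
$$c_{\pi,s,a}(x)=\begin{cases}x&\text{if }a=\pi(s),\\ \min\{x,0\}&\text{otherwise.}\end{cases}$$

The test $f^{v,\pi}$ expresses the Bellman optimality equation. The residual should vanish at the action of $\pi$ and be nonnegative at the others.

Each test has a weight $\omega_f$, initially one. The test $f^0$ keeps a single weight across episodes. At $s_{tk}$, the forecast for action $a$ is
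$$z_{tka}\in\arg\min_{z\in\mathcal Z_t}\sum_f\omega_f\,f(z).\tag{2}$$
After the transition, the weights of step $t$ are updated using the tests and the forecast $z=z_{tka_{tk}}$ of the played action:
$$\omega_f\leftarrow\omega_f\big(1+\langle\nabla f(z),\,z-Z_{tk}\rangle\big).\tag{3}$$

**Actions.** Let $u_a=\langle z_{tka},v_t(\bar\theta_k)\rangle$. If some $u_a\le0$, the action distribution $(p_{tka})_a$ is a point mass on one such action, and we put $e_{tk}=0$. Otherwise,
$$e_{tk}=\Big(\sum_a\frac1{u_a}\Big)^{-1},\qquad p_{tka}=\frac{e_{tk}}{u_a}.\tag{4}$$
Define
$$\ell_{tka}(\theta)=p_{tka}\langle z_{tka},v_t(\theta)\rangle,\qquad E_k=\sum_{i\le k}\sum_{t=1}^He_{ti}.$$
In both cases $\sum_a\ell_{tka}(\bar\theta_k)\le Ae_{tk}$. When $e_{tk}>0$, every $\ell_{tka}(\bar\theta_k)$ equals $e_{tk}$.

**Definition 3 (Optimistic Program).** Maximize $\psi_1(s_{1k})^\top\theta_1$ over $\theta\in\Theta$ subject to
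$$\sum_{i<k}\min_a\ell_{tia}(\theta)^2\le\beta\quad\text{for every }t,\tag{C1}$$
$$\sum_{i<k}\sum_{t=1}^H\sum_a|\ell_{tia}(\theta)|\le AE_{k-1}+4H\sqrt{K\beta}.\tag{C2}$$

**Algorithm 1 (FLORA).** For $k=1,\dots,K$:

1. Observe $s_{1k}$. Let $\bar\theta_k$ solve the optimistic program, or be arbitrary if the program is infeasible.
2. For $t=1,\dots,H$, compute the forecasts (2), draw $a_{tk}$ from $(p_{tka})_a$, observe $Z_{tk}$, and apply (3).

Ties are broken by fixed measurable rules. Each step has separate weights, so the policy $\pi_k$ is determined once $s_{1k}$ is known.

FLORA enumerates $\Theta$ and the policy class. Some computational cost is unavoidable. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner exists even for deterministic transitions, a constant number of actions and linear optimal value functions (Kane et al., 2022).

## 5. Main Result: Regret Upper Bound

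**Assumption 1.** For all steps, states, actions and policies:

- $|R_t|\le1$ and $|Q_t^\pi(s,a)|\le1$;
- $\|\psi_t(s)\|_2\le1$;
- every $\theta\in\mathcal B_t$ satisfies $\|\theta\|_2\le\mathcal R$ and $|\psi_t(s)^\top\theta|\le1$.

**Theorem 1 (Main Result).** Suppose Assumption 1 holds and the realizability error is at most $\zeta$. Let
$$\Lambda=\ln(4\mathcal RAK),\qquad M=10A\binom{2d+A}{A}\Lambda .$$
With probability at least $1-\delta$, FLORA satisfies both
$$\mathrm{Regret}(K)\le 6AH\,(4HM\Lambda)^{A-1}\sqrt{M\beta K}\tag{5}$$
and
$$\mathrm{Regret}(K)\le 17HK\,(M\beta/K)^{1/(2A)}.\tag{6}$$
In particular, for fixed $A$,
$$\mathrm{Regret}(K)=\widetilde O\Big(H^Ad^{A^2-A/2}\big(\sqrt{K(d+\log|\Pi|)}+\zeta K\big)\Big).$$

Bound (5) has the optimal dependence on $K$, up to logarithms. Bound (6) has the better dependence on $A$. At $\zeta=0$, it gives average regret $\epsilon$ after
$$\widetilde O\big((d+\log|\Pi|)\,(CH^2d/\epsilon^2)^A\big)$$
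episodes, for a universal constant $C$.

TensorPlan also competes with suboptimal policies whose values are linear. This guarantee has an online counterpart that needs no assumption on the optimal policy or its value.

**Proposition 3 (Arbitrary Comparator).** Modify FLORA by dropping (C2) and setting $c_{\pi,s,a}=0$ for $a\ne\pi(s)$. Under Assumption 1, fix any $\pi^\circ\in\prod_t\Pi_t$ such that each $V_t^{\pi^\circ}$ is uniformly within $\zeta$ of some $V_t(\theta)$ with $\theta\in\mathcal B_t$. With probability at least $1-\delta$, the regret against $\pi^\circ$ obeys (6).

## 6. Deterministic Transitions and Large Action Sets

**Linear action values.** Under deterministic transitions, earlier online results use one of the following additional assumptions:

- deterministic rewards (Wen & Van Roy, 2013);
- an action gap (Du et al., 2020);
- Bellman completeness (Wu et al., 2024; Mhammedi et al., 2026);
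- linear action values for all policies (Ke et al., 2026).

Weisz et al. (2022) need none of these, but use a simulator and $\mathrm{poly}((dH/\epsilon)^A)$ queries. Their reduction from action values to state values combines with Theorem 1 as follows.

**Corollary 1.** Let transitions be deterministic, with random rewards and adversarial initial states. Suppose Assumption 1 holds with features $\phi_t(s,a)$ in place of $\psi_t(s)$. Suppose also that $\|\phi_t^\top\theta_t^\star-Q_t^\star\|_\infty\le\zeta$ for some $\theta_t^\star\in\mathcal B_t$. For fixed $A$, there is an algorithm whose regret is, with probability at least $1-\delta$,
$$\widetilde O\big(H^Ad^{A^2-A/2}(\sqrt{dK}+\zeta K)\big).$$

**Low inherent Bellman error.** When the value and policy classes are both closed, a simpler elimination algorithm handles many actions.

**Theorem 2.** Suppose Assumption 1 holds and the initial state is fixed. Let $\mathcal I$ be a known bound on the state-value inherent Bellman error. Suppose that, for each $\theta'\in\mathcal B_{t+1}$, some rule in $\Pi_t$ attains the maximum in $\mathcal T_tV_{t+1}(\theta')$ to within $\mathcal I$ at every state. For $\epsilon\in(0,1)$, there is an algorithm that, with probability at least $1-\delta$, uses
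$$\widetilde O\big(Ad^2H^4(d+\log|\Pi|)/\epsilon^2\big)$$
episodes and returns a policy with suboptimality $\widetilde O(\epsilon+H\sqrt d\,\mathcal I)$.

The factor $H\sqrt d$ is the one Zanette et al. (2020) obtain for action values. A fixed initial distribution is covered by adding a dummy first step.

## 7. Lower Bounds

For $K\ge\log|\Pi|$, the term $\sqrt{K\log|\Pi|}$ is already necessary at $H=d=1$. One applies the bandit lower bound of Auer et al. (2002) to $\log_2|\Pi|$ separate two-armed problems with a common optimal value.

The next result shows that the degree in $d$ must grow with $A$. It extends the hypercube construction of Weisz et al. (2022) to a larger alphabet.

**Theorem 3.** For all integers $A,q\ge2$, there is a family of MDPs with a common representation that satisfies Assumption 1 and
$$\zeta=0,\quad d=((A-1)q)^4,\quad H=O(A^3\log^2q),\quad \mathcal R=9q^2,\quad|\Pi|\le q^{A-1},$$
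with the following property. For every algorithm and every $K\le q^{A-1}/(16H)$, the expected regret on some member is at least $K/2$.

For fixed $A$, this family requires $\widetilde\Omega(d^{(A-1)/4})$ episodes to reach constant accuracy. By (6), $\widetilde O(d^{A+1})$ episodes suffice on every instance with these parameters. The exponent is therefore of order $A$.

## 8. Proof Overview

### 8.1 Forecasts in place of a simulator

The minimization (2) prevents the total weight from increasing, whatever outcome occurs. No test can therefore accumulate much evidence against the forecasts.

The tests associated with $(\theta^\star,\pi^\circ)$ then force the forecasts to satisfy the optimality equation approximately along the observed states. This gives (C1) for $\theta^\star$. The test $f^0$ prevents the forecasts from understating the residuals of the parameters in use. By (1) and optimism, the regret is at most about $AE_K$.

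### 8.2 The product of residuals

Fix a step $t$ and consider
$$F_k(\theta)=\prod_a\ell_{tka}(\theta).$$
This is a linear function of $v_t(\theta)^{\otimes A}$, whether or not the forecasts are accurate. It equals $e_{tk}^A$ at $\bar\theta_k$. By (C1), later parameters typically make one of its factors small. A determinant argument limits how often this can happen, which proves (6).

### 8.3 A self-bounding inequality

The argument above bounds the other $A-1$ factors by constants. At $\theta^\star$, however, the sum of the factors forecasts the expected optimality gap of the played action. Summed over time, these gaps are the regret, which is at most about $AE_K$.

Constraint (C2) imposes this fact on every candidate. Most of the other factors are then within a polynomial multiple of the residual level being counted. The exceptions contribute about half of $AE_K$ to an upper bound on $AE_K$. Rearranging gives (5).

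## 9. Conclusion

With a fixed number of actions, a linear optimal state-value function and a class containing an optimal policy suffice for exploration at the $\sqrt K$ rate. Neither closedness nor a simulator is needed.

The exponent of $d$ in the $\sqrt K$ bound is quadratic in $A$, while our lower bound is linear. We do not know which is correct. The algorithm also needs a bound on the misspecification. Finally, the argument does not cover linear $Q^\star$ alone under stochastic transitions, where the maximum over actions occurs inside an expectation.

## References

Abe, N. and Long, P. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

Amortila, P., Jiang, N., Madeka, D., and Foster, D. P. A few expert queries suffices for sample-efficient RL with resets and linear value approximation. NeurIPS, 2022.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.

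Du, S., Lee, J., Mahajan, G., and Wang, R. Agnostic Q-learning with function approximation in deterministic systems. NeurIPS, 2020.

Du, S., Kakade, S., Lee, J., Lovett, S., Mahajan, G., Sun, W., and Wang, R. Bilinear classes: A structural framework for provable generalization in RL. ICML, 2021.

Dwork, C., Kim, M., Reingold, O., Rothblum, G., and Yona, G. Outcome indistinguishability. STOC, 2021.

Fan, C. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.

Foster, D. J. and Rakhlin, A. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.

Golowich, N. and Moitra, A. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. arXiv:2406.11640, 2024.

Hébert-Johnson, Ú., Kim, M., Reingold, O., and Rothblum, G. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.

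Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., and Schapire, R. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.

Jin, C., Liu, Q., and Miryoosefi, S. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS, 2021.

Kane, D., Liu, S., Lovett, S., and Mahajan, G. Computational-statistical gap in reinforcement learning. COLT, 2022.

Ke, Y., Zhang, Z., and Wang, R. Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716, 2026.

Mhammedi, Z., Rakhlin, A., and Okolo, N. End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461, 2026.

Munos, R. and Szepesvári, C. Finite-time bounds for fitted value iteration. JMLR, 2008.

Russo, D. and Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

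Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. AISTATS, 2005.

Weisz, G., Amortila, P., and Szepesvári, C. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021a.

Weisz, G., Amortila, P., Janzer, B., Abbasi-Yadkori, Y., Jiang, N., and Szepesvári, C. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. COLT, 2021b.

Weisz, G., Szepesvári, C., and György, A. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. ALT, 2022.

Weisz, G., György, A., and Szepesvári, C. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. NeurIPS, 2023.

Wen, Z. and Van Roy, B. Efficient exploration and value function generalization in deterministic systems. NeurIPS, 2013.

Wu, R., Sekhari, A., Krishnamurthy, A., and Sun, W. Computationally efficient RL under linear Bellman completeness for deterministic dynamics. arXiv:2406.11810, 2024.

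Zanette, A., Lazaric, A., Kochenderfer, M., and Brunskill, E. Learning near optimal policies with low inherent Bellman error. ICML, 2020.

## Appendix A. On the State-Value Frameworks

**Proof of Proposition 1.** Starting from $\theta^\star_{H+1}=0$, let $\theta_t^\star$ be a best approximation of $\mathcal T_tV_{t+1}(\theta_{t+1}^\star)$, as in Zanette et al. (2020). The operator $\mathcal T_t$ is nonexpansive in the supremum norm. Backward induction gives $\|V_t(\theta_t^\star)-V_t^\star\|_\infty\le(H-t+1)\mathcal I$. ∎

**Proof of Proposition 2.** Take a deterministic binary tree with $2^{H-1}$ states at step $H$. At each of them, action 1 pays one and action 2 pays zero. There are no other rewards. With $\psi_t\equiv1$ and $\mathcal B_t=[-1,1]$, we have $V_t^\star\equiv1$ and $\mathcal I=0$.

For $t<H$, let $\Pi_t$ contain the two constant rules. Let $\Pi_H$ contain the rules that play action 2 at no more than one leaf. This class contains an optimal policy.

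Let $\pi^j$ walk to leaf $j$ and use the last-step rule that plays action 2 only there. Under roll-in $\pi^i$, the average Bellman error of $(V^\star,\pi^j)$ at step $H$ is $\mathbf 1\{i=j\}$. The error matrix thus contains an identity matrix of size $2^{H-1}$. ∎

## Appendix B. Analysis of FLORA

The regret is at most $2K$, so Theorem 1 is immediate if $L>K$. Assume $L\le K$.

Replace each $\theta_t^\star$ by a nearest point of $\Theta_t$. Its value error is then at most $\xi$. Write
$$X_{tk}(\theta)=\langle Z_{tk},v_t(\theta)\rangle,\qquad x_{tk}(\theta)=\langle z_{tka_{tk}},v_t(\theta)\rangle,\qquad \bar x_{tk}(\theta)=\sum_a\ell_{tka}(\theta).$$
These are the realized residual, its forecast, and the forecast averaged over the action. All lie in $[-3,3]$. Also define
$$c_{tka}=c_{\pi_t^\circ,s_{tk},a}\big(\langle z_{tka},v_t(\theta^\star)\rangle\big),\qquad c_{tk}=c_{tka_{tk}}.$$

Let $m_{tk}$ be the conditional mean of $X_{tk}(\theta^\star)$ given the history through $a_{tk}$. It is within $2\xi$ of $V_t^\star(s_{tk})-Q_t^\star(s_{tk},a_{tk})$. Hence $m_{tk}\ge-2\xi$ always, and $|m_{tk}|\le3\xi$ when $a_{tk}=\pi_t^\circ(s_{tk})$. At every other action $c_{tk}\le0$. Therefore
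$$c_{tk}m_{tk}\le3\xi|c_{tk}|\le c_{tk}^2/4+9\xi^2.\tag{7}$$

### B.1 Forecast Guarantees

**Lemma 1.** On every sample path, for every $t$ and $k\le K$,
$$\sum_{i\le k}\big(X_{ti}(\bar\theta_i)-x_{ti}(\bar\theta_i)\big)\le15\sqrt{KL},\tag{8}$$
$$\sum_{i\le k}\big(x_{ti}(\theta^\star)-X_{ti}(\theta^\star)\big)\le15\sqrt{KL},\tag{9}$$
$$\sum_{i\le k}\big(c_{ti}^2-c_{ti}X_{ti}(\theta^\star)\big)\le144L+\tfrac14\sum_{i\le k}c_{ti}^2.\tag{10}$$

*Proof.* Let $1+g_i$ be the multiplier of a test in (3). For the linear tests, $|g_i|\le6\eta\le1/2$. The gradient of a quadratic test is $c\,v/144$ with $|c|\le3$, so there $|g_i|\le18/144$. All weights stay positive.

Since $Z_{ti}\in\mathcal Z_t$, first-order optimality in (2) for the played action gives
$$\sum_f\omega_f\langle\nabla f(z),\,z-Z_{ti}\rangle\le0 .$$
The total weight thus never increases. It starts at $1+|\mathcal W_t|(1+|\Pi_t|)\le e^L$, so every weight is at most $e^L$. Since $\ln(1+g)\ge g-g^2$ for $|g|\le1/2$, every test satisfies
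$$\sum_{i\le k}g_i\le L+\sum_{i\le k}g_i^2.$$

For $f^0$ and $f^{v_t(\theta^\star)}$, dividing by $\eta$ gives the bound $L/\eta+36\eta K=15\sqrt{KL}$. This proves (8) and (9).

For the test indexed by $(v_t(\theta^\star),\pi_t^\circ)$, we have
$$g_i=c_{ti}\big(x_{ti}(\theta^\star)-X_{ti}(\theta^\star)\big)/144.$$
Now (10) follows from $c_{ti}x_{ti}(\theta^\star)=c_{ti}^2$ and $g_i^2\le36c_{ti}^2/144^2$. ∎

### B.2 Failure Events

Let $\mathbb E_k$ denote expectation given the history through $s_{1k}$.

**Lemma 2.** With probability at least $1-\delta$, the following hold for every $t$ and $k\le K$:
$$\sum_{i\le K}\sum_ap_{tia}c_{tia}^2\le\beta,\tag{11}$$
$$\sum_{i\le k}\big(\bar x_{ti}(\theta^\star)-X_{ti}(\theta^\star)\big)\le20\sqrt{KL},\tag{12}$$
$$\sum_{i\le k}\big(X_{ti}(\bar\theta_i)-Ae_{ti}\big)\le20\sqrt{KL},\tag{13}$$
$$\sum_{i\le K}\big(\mathbb E_iX_{ti}(\bar\theta_i)-X_{ti}(\bar\theta_i)\big)\le5\sqrt{KL}.\tag{14}$$

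*Proof.* We use five events for each $t$. Each fails with probability at most $e^{-L}\le\delta/(5H)$.

Consider a martingale with $K$ increments, each lying conditionally in an interval of length 6. By the maximal Azuma–Hoeffding inequality, it stays below $\sqrt{18KL}\le5\sqrt{KL}$ except with probability $e^{-L}$. We apply this three times.

- Applied to the increments in (14), it gives (14).
- Applied to $\bar x_{ti}(\theta^\star)-x_{ti}(\theta^\star)$ and added to (9), it gives (12).
- Applied to $x_{ti}(\bar\theta_i)-\bar x_{ti}(\bar\theta_i)$ and added to (8), it gives (13), because $\bar x_{ti}(\bar\theta_i)\le Ae_{ti}$.

Next, $c_{ti}(X_{ti}(\theta^\star)-m_{ti})$ is conditionally centered and lies in an interval of length $6|c_{ti}|$. Hoeffding's lemma with exponent $1/18$, followed by Markov's inequality, gives the fourth event:
$$\sum_{i\le K}c_{ti}\big(X_{ti}(\theta^\star)-m_{ti}\big)\le\tfrac14\sum_{i\le K}c_{ti}^2+18L.$$
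Together with (7) and (10), it implies
$$\sum_{i\le K}c_{ti}^2\le648L+36K\xi^2.$$

Finally, $\mathbb Ee^{-Y/9}\le e^{-\mathbb EY/18}$ for $Y\in[0,9]$. Apply this to $Y=c_{ti}^2$, conditionally on the history before the action is drawn. Markov's inequality gives the fifth event:
$$\sum_{i\le K}\sum_ap_{tia}c_{tia}^2\le2\sum_{i\le K}c_{ti}^2+18L.$$
The right side is at most $1314L+72K\xi^2=\beta$. ∎

The rest of Appendix B takes place on the event of Lemma 2.

### B.3 Optimism

**Lemma 3.** The parameter $\theta^\star$ is feasible in every episode. Moreover,
$$\mathrm{Regret}(K)\le K\xi+\sum_{k=1}^K\big(\psi_1(s_{1k})^\top\bar\theta_{k,1}-V_1^{\pi_k}(s_{1k})\big)\le AE_K+2H\sqrt{K\beta}.\tag{15}$$

*Proof.* For $a=\pi_t^\circ(s_{ti})$, we have
$$\ell_{tia}(\theta^\star)^2=p_{tia}^2c_{tia}^2\le p_{tia}c_{tia}^2.$$
Hence (11) implies (C1).

We prove (C2) by induction on $k$. If $\theta^\star$ was feasible in episode $i$, then (1) and the choice of $\bar\theta_i$ give $\sum_tX_{ti}(\theta^\star)\le\sum_tX_{ti}(\bar\theta_i)$. Combining this with (12) and (13),
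$$\sum_{i<k}\sum_t\bar x_{ti}(\theta^\star)\le AE_{k-1}+40H\sqrt{KL}.$$

The negative part of $\langle z_{tia},v_t(\theta^\star)\rangle$ is at most $|c_{tia}|$. Therefore
$$\sum_a|\ell_{tia}(\theta^\star)|\le\bar x_{ti}(\theta^\star)+2\sum_ap_{tia}|c_{tia}|.$$
By Cauchy–Schwarz and (11), $\sum_{i}\sum_ap_{tia}|c_{tia}|\le\sqrt{K\beta}$ for each $t$. Since $40\sqrt L\le2\sqrt\beta$, constraint (C2) follows.

Feasibility of $\theta^\star$ gives the first inequality in (15). By (1), the sum in (15) equals $\sum_k\sum_t\mathbb E_kX_{tk}(\bar\theta_k)$. By (13) and (14), this is at most $AE_K+25H\sqrt{KL}$. To finish, use $25\sqrt L\le\sqrt\beta$ and $K\xi\le\sqrt{K\beta}$. ∎

### B.4 Counting Bound

The next lemma is the pigeonhole argument of Russo & Van Roy (2013), with each term truncated at one.

**Lemma 4.** Let $b_1,\dots,b_n,y_1,\dots,y_n\in\mathbb R^m$ satisfy $\|b_k\|_2\le1$ and $\|y_k\|_2\le G$, where $G\ge1$. Suppose that, for every $k$,
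$$|\langle b_k,y_k\rangle|\ge1,\qquad\sum_{i<k}\min\{1,\langle b_i,y_k\rangle^2\}\le B.$$
Then $n\le10m\ln(2G)\,(B+1)$.

*Proof.* Place the indices, in order, into $\lfloor B\rfloor+1$ buckets. Index $k$ goes to a bucket whose current members contribute less than one to the sum above. Such a bucket exists, and none of its terms is truncated.

Let $\Sigma=G^{-2}I+\sum_ib_ib_i^\top$, summing over the current members of that bucket. Then $\|y_k\|_\Sigma^2\le2$, so Cauchy–Schwarz gives $\|b_k\|^2_{\Sigma^{-1}}\ge1/2$. Adding $k$ therefore multiplies $\det\Sigma$ by at least $3/2$.

If a bucket ends with $\nu m$ members, the determinant-trace inequality gives
$$(3/2)^\nu\le1+\nu G^2\le(1+\nu)G^2\le3(3/2)^{\nu/2}G^2.$$
Hence $\nu\le10\ln(2G)$. ∎

### B.5 Regret Bound

**Proof of Theorem 1.** Fix $t$ and a level $\tau\ge1/(AK)$. Let $n_t(\tau)$ count the episodes with $e_{tk}\ge\tau$.

For these episodes, let $b_k$ be the orthogonal projection of $\bigotimes_a(p_{tka}z_{tka})$ onto the symmetric tensors. Let $y_k=v_t(\bar\theta_k)^{\otimes A}/\tau^A$. Both lie in a space of dimension $m=\binom{2d+A}{A}$, and
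$$\|b_k\|_2\le(\sqrt3/A)^A\le1,\qquad\|y_k\|_2\le(2\mathcal RAK)^A=:G.$$
Note that $10m\ln(2G)\le M$. Furthermore,
$$\langle b_i,y_k\rangle=\tau^{-A}\prod_a\ell_{tia}(\bar\theta_k),\qquad\langle b_k,y_k\rangle=(e_{tk}/\tau)^A\ge1.$$

For fixed $k$ and $i<k$, put
$$\mu_i=\min_a|\ell_{tia}(\bar\theta_k)|,\qquad\sigma_i=\sum_a|\ell_{tia}(\bar\theta_k)|.$$
The inequality of arithmetic and geometric means gives
$$|\langle b_i,y_k\rangle|\le\frac{\mu_i}{\tau}\Big(\frac{\sigma_i}{(A-1)\tau}\Big)^{A-1}.\tag{16}$$
The program is feasible by Lemma 3, so $\bar\theta_k$ satisfies its constraints:
$$\sum_{i<k}\mu_i^2\le\beta,\qquad\sum_{i<k}\sigma_i\le S:=AE_K+4H\sqrt{K\beta}.$$
Also $e_{tk}\le3/A$. Thus, for any $\tau_0\ge1/(AK)$,
$$\sum_ke_{tk}\le K\tau_0+\int_{\tau_0}^{3/A}n_t(\tau)\,d\tau,\tag{17}$$
where the integral is taken to be zero if $\tau_0>3/A$.

*Proof of (5).* Let $\gamma=4HM\Lambda$. At most $S/((A-1)\gamma\tau)$ indices have $\sigma_i>(A-1)\gamma\tau$. Each contributes at most one to the truncated sum in Lemma 4. By (16), the remaining indices contribute at most $\beta\gamma^{2A-2}/\tau^2$ in total. Therefore
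$$n_t(\tau)\le M\Big(1+\frac{S}{(A-1)\gamma\tau}+\frac{\beta\gamma^{2A-2}}{\tau^2}\Big).$$

Take $\tau_0=\gamma^{A-1}\sqrt{M\beta/K}$ in (17). The integral of $1/\tau$ is at most $\ln(3K)\le\Lambda$, so
$$\sum_ke_{tk}\le2\gamma^{A-1}\sqrt{M\beta K}+\frac{3M}{A}+\frac{M\Lambda S}{(A-1)\gamma}.$$
Multiply by $A$ and sum over $t$. Since $A/(A-1)\le2$, the last term contributes at most $S/2$. Substituting the definition of $S$ and rearranging,
$$AE_K\le4AH\gamma^{A-1}\sqrt{M\beta K}+6HM+4H\sqrt{K\beta}.$$
Both $6HM$ and $6H\sqrt{K\beta}$ are at most $AH\gamma^{A-1}\sqrt{M\beta K}$. Now (15) gives (5).

*Proof of (6).* We may assume $M\beta\le K$, since otherwise the bound exceeds $2K$. Let $\kappa=(3/(A-1))^{A-1}$, which satisfies $1\le A\kappa^{1/A}\le9$.

We always have $\sigma_i\le3$. So (16), (C1) and Lemma 4 give
$$n_t(\tau)\le M\big(1+\beta\kappa^2/\tau^{2A}\big).$$
Take $\tau_0=(M\beta\kappa^2/K)^{1/(2A)}$, which is at least $1/(AK)$. Then (17) gives $\sum_ke_{tk}\le\frac43K\tau_0+3M/A$, and hence
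$$AE_K\le12HK(M\beta/K)^{1/(2A)}+3HM.$$
Both $M$ and $\sqrt{K\beta}$ are at most $K(M\beta/K)^{1/(2A)}$. Now (15) gives (6). ∎

## Appendix C. Consequences

**Proof of Proposition 3.** Let $\theta^\star\in\Theta$ approximate $V^{\pi^\circ}$ to within $\xi$. Then $|m_{tk}|\le2\xi$ at the action of $\pi^\circ$, and $c_{tk}=0$ at every other action. So (7) holds, and Lemmas 1 and 2 are unchanged.

By (11), $\theta^\star$ satisfies (C1), the only remaining constraint. This gives (15) with $V^{\pi^\circ}$ in place of $V^\star$. The proof of (6) used no other constraint. ∎

**Proof of Corollary 1.** Define an auxiliary MDP as follows.

- Its state at step $t$ is $(s_t,a_t,s_{t+1})$, with features $\phi_t(s_t,a_t)$.
- Its action is $a_{t+1}$, which is a dummy action when $t=H$.
- Its reward is $R_t$.

The state $s_{t+1}$ is determined by $(s_t,a_t)$, so it carries no further information about $R_t$. The learner can therefore simulate the auxiliary MDP by withholding $R_t$ until it has chosen $a_{t+1}$. The optimal value of the auxiliary state is $Q_t^\star(s_t,a_t)$.

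Let $\Pi_t$ consist of the rules that maximize $\phi_{t+1}(s_{t+1},\cdot)^\top\theta$, one for each $\theta\in\Theta_{t+1}$. Then $\log|\Pi|=\widetilde O(d)$, and the realizability error is at most $2\zeta+2/K$.

Run FLORA with this error bound. Choose $a_{1k}$ and $\bar\theta_k$ jointly to maximize $\phi_1(s_{1k},a)^\top\theta_1$ over actions and feasible parameters. Then $\bar\theta_k$ solves the optimistic program at the resulting auxiliary initial state, so Appendix B applies.

Feasibility of $\theta^\star$ also gives
$$V_1^\star(s_{1k})\le\phi_1(s_{1k},a_{1k})^\top\bar\theta_{k,1}+\xi.$$
Thus the middle expression of (15) bounds the regret in the original MDP. The proof of (5) bounds that expression. ∎

## Appendix D. Low Inherent Bellman Error

**Proof of Theorem 2.** The algorithm follows the elimination pattern of Jiang et al. (2017), but eliminates only value parameters. It learns a new policy for each candidate.

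Let $\alpha=\epsilon/(H\sqrt d)$, and let $\Theta_t\subseteq\mathcal B_t$ now be an $\alpha$-net. Set
$$\rho=2\mathcal I+2\alpha,\qquad M'=10d\ln(4\mathcal R/\alpha),\qquad\tau=\rho\sqrt{8M'}.$$

For the analysis, choose for each $\theta'\in\Theta_{t+1}$ a point $w_t(\theta')\in\Theta_t$ that approximates $\mathcal T_tV_{t+1}(\theta')$ to within $\mathcal I+\alpha$. Define $\theta_t^\star=w_t(\theta_{t+1}^\star)$. As in Proposition 1, its value error is at most $H(\mathcal I+\alpha)$.

*Algorithm.* In phase $j$, choose a surviving $\theta^j\in\Theta$ with the largest initial value. For $t=1,\dots,H$, collect $n$ episodes that follow the rules $\pi_1^j,\dots,\pi_{t-1}^j$ and take a uniformly random action at step $t$. Compute
$$\widehat D_{jt}(\theta,\pi)=\frac An\sum_{\text{episodes}}\mathbf 1\{a_t=\pi(s_t)\}\langle Z_t,v_t(\theta)\rangle,\qquad\widehat D_{jt}(\theta)=\min_{\pi\in\Pi_t}\widehat D_{jt}(\theta,\pi).$$
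Let $\pi_t^j$ attain the minimum for $\theta^j$.

If $\widehat D_{jt}(\theta^j)\le\tau+\rho$ for all $t$, return $\pi^j$. Otherwise, remove every $\theta$ with $|\widehat D_{jt}(\theta)|>\rho$ for some $t$.

*Concentration.* Each importance-weighted term is bounded by $3A$ and has variance at most $9A$. Take $n=\widetilde O(A(d+\log|\Pi|)/\alpha^2)$. By Bernstein's inequality and a union bound, with probability $1-\delta$ every $\widehat D_{jt}(\theta,\pi)$ in the first $\lfloor2HM'\rfloor+1$ phases is within $\alpha$ of its mean.

Let $b_{jt}$ be the mean of $\psi_t(s_t)$ under $\pi^j$. Since $\Pi_t$ contains a nearly greedy rule for each parameter,
$$\big|\widehat D_{jt}(\theta)-b_{jt}^\top(\theta_t-w_t(\theta_{t+1}))\big|\le\rho.$$
In particular, $\theta^\star$ always survives.

*Termination.* Fix $t$, and consider the $N$ phases in this range with $\widehat D_{jt}(\theta^j)>\tau+\rho$. Put
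$$y_j=\big(\theta_t^j-w_t(\theta_{t+1}^j)\big)/\tau.$$
Then $\|y_j\|_2\le2\mathcal R/\alpha$ and $b_{jt}^\top y_j\ge1$. Since $\theta^j$ survived the earlier phases, $|b_{it}^\top y_j|\le2\rho/\tau$ for $i<j$. Lemma 4 gives
$$N\le M'\big(1+4N\rho^2/\tau^2\big)=M'+N/2.$$
So $N\le2M'$ for each $t$, and the algorithm stops within $\lfloor2HM'\rfloor+1$ phases. Each phase uses $Hn$ episodes, which gives the stated total.

*Accuracy.* At termination, taking expectations in (1) shows that the value of $\pi^j$ is at least the initial value of $\theta^j$ minus $H(\tau+\rho+\alpha)$. By optimism, its suboptimality is at most
$$H(\tau+\rho+2\alpha+\mathcal I)=\widetilde O(\epsilon+H\sqrt d\,\mathcal I).\qquad∎$$

## Appendix E. Lower Bound

We prove Theorem 3. Put $p=A-1$. The MDPs are indexed by a secret $w\in[q]^p$. On $[0,p]$, define
$$g(j)=1-\frac{j}{2p}+\Big(\frac j{2p}\Big)^2.$$
This function is decreasing, with $g(0)=1$, $g\ge3/4$ and $g(1)\le1-1/(4p)$. It is log-convex, because $2(1-x+x^2)-(2x-1)^2>0$ for $x\in[0,1/2]$.

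### E.1 Dynamics

Transitions are deterministic and do not depend on $w$. The learner edits a string in rounds. A state consists of:

- a scale $c\in(0,1]$;
- a string $x\in[q]^p$;
- a set $J\subseteq[p]$ of opened coordinates;
- a nonempty candidate set $Y_i\subseteq[q]\setminus\{x_i\}$ for each $i\in J$, at most one of which is not a singleton.

Initially $c=1$, $x=(1,\dots,1)$ and $J=\emptyset$. There are three kinds of move.

1. **Split.** If some $Y_i$ is not a singleton, it is divided into two nearly equal halves. Action 1 keeps the first half and every other action keeps the second.
2. **Open.** If no split is pending, action $i\in[p]\setminus J$ adds $i$ to $J$ with $Y_i=[q]\setminus\{x_i\}$. When $J=\emptyset$, action $A$ behaves as action 1.
3. **Close.** Every remaining action ends the round. For $i\in J$, the entry $x_i$ becomes the element of $Y_i$. The scale is multiplied by $g(|J|)$, and $J$ is emptied.

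A round takes at most $T_0=p(1+\lceil\log_2q\rceil)+1$ steps and multiplies the scale by at most $g(1)$. Set
$$H=1+T_0\lceil4p^2\ln q\rceil.$$
Every trajectory then has $c\le q^{-p}$ at step $H$.

### E.2 Rewards and Optimal Values

For a state $s$, let
$$j=|J|,\qquad r=|\{i\notin J:w_i\ne x_i\}|,\qquad b=|\{i\in J:w_i\notin Y_i\}|,$$
and define
$$U_w(s)=c\,g(j+r)\,g(b).$$

Call $s$ a *hit* if $J=\emptyset$ and $x=w$. Before step $H$, every action pays $c(1-g(1)^2)$ at a hit and zero elsewhere. At step $H$, every action pays a Bernoulli reward with mean $U_w(s)$.

We check that $U_w$ satisfies the optimality equation.

- A split leaves $b$ unchanged for at least one half. For the other half it can only increase $b$, which decreases $U_w$.
- Opening a coordinate with $w_i\ne x_i$ preserves $j+r$ and $b$. Opening one with $w_i=x_i$ increases both.
- Closing leads to the value $c\,g(j)g(b+r)$. Since $b\le j$, both $j$ and $b+r$ lie in $[b,j+r]$, and they have the same sum as the endpoints. Log-convexity gives $g(j)g(b+r)\le g(j+r)g(b)$, with equality if $r=0$.

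Thus no action increases $U_w$, and some action preserves it unless the state is a hit. At a hit, every action leads to the value $c\,g(1)^2$, and the reward makes up the difference.

Backward induction gives $V_t^\star=U_w$. Rewards are nonnegative, so all policy values lie in $[0,1]$. The optimal initial value is at least $3/4$.

### E.3 Features

Let $\chi(w)\in\{0,1\}^{pq}$ be the one-hot encoding of $w$. The quantities $1$, $(j+r)/(2p)$ and $b/(2p)$ are linear forms in $\chi(w)$. Their coefficients depend only on the state and lie in $[0,1/p]$, so each form has norm at most $\sqrt{q/p}$.

It follows that $U_w(s)=\langle\Psi(s),\chi(w)^{\otimes4}\rangle$ for a tensor with $\|\Psi(s)\|_2\le9q^2/p^2$. Also $\|\chi(w)^{\otimes4}\|_2=p^2$. After rescaling, the features have dimension $(pq)^4$ and norm at most one, and the parameters have norm $9q^2$.

Let $\mathcal B_t$ be the set of these parameters. Let $\Pi_t$ contain one optimal rule for each $w$. Then Assumption 1 holds and $\zeta=0$.

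### E.4 Regret Calculation

Draw $w$ uniformly. Couple the interaction with a run in which all rewards are zero. The two runs agree until the first nonzero reward.

The zero-reward run is independent of $w$ and visits at most $KH$ strings. It therefore contains a hit with probability at most $KHq^{-p}$. Each terminal reward is nonzero with probability at most $q^{-p}$. For $K\le q^p/(16H)$, the probability of seeing any nonzero reward is thus at most $2KHq^{-p}\le1/8$.

The first nonzero reward is at most one. The conditional expected reward after it is at most $K$, since all values are at most one. The expected total reward is therefore at most $(K+1)/8\le K/4$. Averaged over $w$, the expected regret is at least $3K/4-K/4=K/2$. ∎
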